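# On the Minimax Regret for I.I.D. Contextual Bandits with Finitely Many Contexts: List Dimensions and the Value of Seeing the Advice First

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies bandits with $K$ arms and a known class of deterministic experts, when contexts and losses are i.i.d. and there are $S$ contexts. Let $\delta_k\ge1$ bound the $k$-list dimension of the class. Standard algorithms have regret $\tilde O(\sqrt{K\delta_1T})$ in $T$ rounds. We show that a player who sees the advice before acting can achieve $\tilde O(\sqrt{DT})$, where
$$D=\min_k\{(k-1)S+K\delta_k\}.$$
For every sequence $S\ge\delta_1\ge\dots\ge\delta_K\ge1$ and every $T\ge D$, this is optimal for the worst such class, up to logarithms. If the player must choose an expert before seeing the advice, the worst-case regret remains $\tilde\Theta(\sqrt{K\delta_1T})$ for $T\ge K\delta_1$. For the policies that use at most two arms and $T\ge SK$, the two rates are $\tilde\Theta(\sqrt{(S+K)T})$ and $\tilde\Theta(\sqrt{SKT})$. Against the policies that use at most $r$ arms we obtain $\tilde O(\sqrt{r(S+K)T})$ in polynomial time. This improves the bound $\tilde O(\sqrt{r^3(S+K)T})$ for context-lumpable bandits to the optimal rate, without assuming lumpability.

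## 1 Introduction

This paper concerns multi-armed bandits with expert advice [Auer et al., 2002], also known as agnostic contextual bandits [Dudík et al., 2011, Agarwal et al., 2014].

For $K$ arms and $N\ge 2K$ experts, Kale [2014] obtained regret $O(\sqrt{KT\log(N/K)})$. Ito [2024] matched this bound for a *committed* player, who selects an expert before the advice is shown, and observed that almost all known algorithms can be run in this way. Chase et al. [2025] used an adaptive adversary to extend the lower bound to an *informed* player, who sees the advice first. The two protocols thus have the same rate for the hardest class of a given size. It remains to understand when the number of arms really multiplies the complexity of the class, and how much commitment can cost.

We address both questions for i.i.d. data on $S$ contexts. The answers involve the list dimensions $d_1\ge d_2\ge\cdots$ of the class. The number $d_k$ characterizes supervised learning when the learner may output $k$ labels [Charikar and Pabbaraju, 2023]. The first, $d_1$, is the dimension of Daniely and Shalev-Shwartz [2014], which equals $\log N$ up to a factor $O(\log SK)$. Theorem 1 determines the worst-case regret of both players, up to logarithms, under arbitrary bounds $d_k\le\delta_k$. Only $\delta_1$ matters to the committed player. The informed player can replace $\delta_1$ by any $\delta_k$, at an additive price of $(k-1)S$ that is not multiplied by $K$.

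The difference is polynomial. For the policies that use at most two arms, with $S=K$ and $T\ge K^2$, commitment costs a factor of $\sqrt K$ up to logarithms. This applies to EXP4 and to the algorithms of Dudík et al. [2011], Agarwal et al. [2014] and Kale [2014], since each follows either a random expert or a uniformly random arm.

**Table 1:** Regret bounds. The results of this work assume i.i.d. data on $S$ contexts. Lower bounds assume that the stated rate is at most of order $T$.

| Setup | Reference | Player | Bound |
|---|---|---|---|
| Worst class of $N$ experts | Kale [2014], Ito [2024] | committed | $\Theta(\sqrt{KT\log(N/K)})$ |
| | Chase et al. [2025], adaptive adversary | informed | $\Omega(\sqrt{KT\log(N/K)})$ |
| Worst class with $d_k\le\delta_k$ | This work | informed | $\tilde\Theta(\sqrt{T\min_k\{(k-1)S+K\delta_k\}})$ |
| | This work | committed | $\tilde\Theta(\sqrt{K\delta_1T})$ |
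| Policies using two arms | This work | informed | $\tilde\Theta(\sqrt{(S+K)T})$ |
| | This work | committed | $\tilde\Theta(\sqrt{SKT})$ |
| Contexts lumpable into $r\ge2$ groups | Lee et al. [2023] | informed | $\tilde O(\sqrt{r^3(S+K)T})$ |
| | This work | informed | $\tilde\Theta(\sqrt{r(S+K)T})$ |

Bounds additive in $S$ and $K$ were known under assumptions on the losses. The closest is that of Lee et al. [2023], who assume that there are only $r\le\min\{S,K\}$ distinct vectors of mean losses. Azizi et al. [2022] compete with a small set of arms over tasks presented one after another. Erez et al. [2026] reduce the dependence on $K$ for sparse rewards. Hanneke et al. [2026a] use list learning to determine the sample complexity of realizable classification with bandit feedback. Here the mean losses are arbitrary, and the class need not contain an optimal policy.

For the upper bound, we cover the class by menus, each offering about $k$ arms per context. We then look for an arm in each context that is as good as everything a menu offers there. As in the algorithms of Clarkson [1995], random sampling leaves few arms that beat the best sampled one. However, evaluating an arm requires waiting for its context to recur, so we can afford few rounds of adaptivity. The main new step is Lemma 3, which handles all menus in polylogarithmically many rounds. It samples from the mixture of menus that maximizes a truncated count, and repeatedly doubles the truncation level.

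Both lower bounds hide one special group of arms among many, following Chen et al. [2024] and Ito [2024]. Since contexts recur, the other groups must carry decoy signals. Against informed players, we imitate a random signal by a small codebook, as in channel resolvability [Han and Verdú, 1993]. Against committed players, we match moments, as in lower bounds for estimating an $\ell_1$ norm [Lepski et al., 1999, Cai and Low, 2011].

**Notation** We write $[n]=\{1,\dots,n\}$, $u_+=\max\{u,0\}$ and $\lambda=\ln(2SK)$. The letters $c,C$ denote positive universal constants. Tildes hide powers of $\log(SKT)$.

## 2 Informed players

### 2.1 Problem setting

Let $S\ge1$ and $K,T\ge2$. A *policy* is a map $[S]\to[K]$, and a *cell* is a pair $(x,a)\in[S]\times[K]$. The player knows a nonempty class $\Pi$ of policies, the experts. The pairs $(X_t,\ell_t)\in[S]\times[0,1]^K$ are i.i.d. from an unknown distribution.

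An informed player observes $X_t$, pulls an arm $I_t$, and observes $\ell_t(I_t)$. A committed player first chooses $\pi_t\in\Pi$, and then observes $X_t$ and the loss of $I_t=\pi_t(X_t)$. Put
$$g(x)=\Pr[X_t=x],\qquad \mu(x,a)=\mathbf E[\ell_t(a)\mid X_t=x],\qquad \mathcal L(\pi)=\sum_xg(x)\mu(x,\pi(x)).$$
The regret is $\mathbf E\sum_{t\le T}\ell_t(I_t)-T\min_{\pi\in\Pi}\mathcal L(\pi)$. Its minimax values for the two players are $R_T^{\rm I}(\Pi)\le R_T^{\rm C}(\Pi)$.

A nonempty set $V\subseteq[K]^d$ is a *$k$-pseudo-cube* if, for every $v\in V$ and every coordinate, at least $k$ members of $V$ differ from $v$ in exactly that coordinate. The *list dimension* $d_k(\Pi)$ is the largest $d$ such that the restriction of $\Pi$ to some $d$ contexts contains a $k$-pseudo-cube. It is zero if there is no such $d$.

**Theorem 1.** *Let $S\ge\delta_1\ge\dots\ge\delta_K\ge1$ be integers, and let $D=\min_{k\in[K]}\{(k-1)S+K\delta_k\}$. With maxima taken over all classes satisfying $d_k(\Pi)\le\delta_k$ for every $k$,*
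$$c\lambda^{-1/2}\sqrt{DT}\ \le\ \max_\Pi R_T^{\rm I}(\Pi)\ \le\ C\lambda^{7/2}(\ln T)^2\sqrt{DT},\tag{1}$$
$$c\lambda^{-2}\sqrt{K\delta_1T}\ \le\ \max_\Pi R_T^{\rm C}(\Pi)\ \le\ C\lambda^{1/2}\sqrt{K\delta_1T}.\tag{2}$$
*The upper bounds hold for all $T\ge2$. The lower bounds hold for $T\ge D$ and $T\ge K\delta_1$, respectively.*

This section proves (1), and Section 3 proves (2).

### 2.2 Reduction from policies to menus

A *menu of width $k$* assigns to each context $x$ a set $A(x)$ of at most $k$ arms. A family $\mathcal M$ of menus *covers* $\Pi$ if each $\pi\in\Pi$ has an $A\in\mathcal M$ with $\pi(x)\in A(x)$ for all $x$. The next two lemmas are proved in Appendix A. The first is a form of the Sauer lemma of Hanneke et al. [2026b].

**Lemma 1.** *If $d_k(\Pi)\le d$, then $\Pi$ has at most $k^n(SK+1)^d$ patterns on any sequence of $n$ contexts.*

**Lemma 2.** *If $d_k(\Pi)\le d$ and $d\ge1$, then $\Pi$ is covered by a family $\mathcal M$ of menus of width $O(k\lambda^2)$ with $\ln(2|\mathcal M|)=O(d\lambda^4)$.*

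In Sections 2.3 and 2.4, fix a family $\mathcal M$ of $M$ menus of width $k$, and put
$$J=\lceil\log_2K\rceil,\qquad B=\lceil64J^2(kS+K\ln(2M))\rceil .$$

### 2.3 Algorithm

We first solve a noiseless problem. There is a fixed unknown table $h:[S]\times[K]\to\mathbb R$, whose rows have integer capacities $n_x\ge0$. A *stage* reads at most $n_x$ entries from each row $x$, all selected at the start of the stage.

A cell is a *violator* if its entry strictly exceeds every entry read so far in its row. The set $W$ of violators can only shrink. We do not know $W$, but reading an entry shows whether its cell was in $W$.

Let $\mathcal Q\subseteq[0,1]^{[S]\times[K]}$ be the convex hull of the indicator vectors of the menus. Define
$$F_\theta(W,q)=\sum_{(x,a)\in W}n_x\min\{q(x,a),\theta\},\qquad \Psi_\theta(W)=\max_{q\in\mathcal Q}F_\theta(W,q).$$
Thus $\Psi_1(W)$ is the largest weighted number of violators in a menu. Put $\theta_j=2^{j-J}$.

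> **Algorithm 1: Search.** Repeat the following sweep $G$ times.
>
> 1. In each row $x$, read $n_x$ independent uniformly random entries.
> 2. For $j=1,\dots,J$, let $W_{j-1}$ be the current set of violators, and do the following.
>    - (a) In each row $x$, read independent uniformly random arms $a_{x,1},\dots,a_{x,n_x}$. Choose $q_j\in\mathcal Q$ to maximize
>    $$\hat F_j(q)=K\sum_{x}\sum_{s\le n_x}\mathbf 1[(x,a_{x,s})\in W_{j-1}]\min\{q(x,a_{x,s}),\theta_j\}.$$
>    - (b) In each row with $q_j(x,\cdot)\ne0$, read $n_x$ independent arms drawn proportionally to $q_j(x,\cdot)$.

**Lemma 3.** *Search uses $G(2J+1)$ stages. If $2^G\ge\sum_xn_x$, its final set of violators satisfies $\mathbf E\,\Psi_1(W)\le B$.*

*Proof.* Condition on the start of a sweep, and let $w$ be the value of $\Psi_1$ at that time. Let $W_J$ be the set of violators at the end of the sweep.

*Sampling.* Among $n+1$ i.i.d. entries, the last is strictly the largest with probability at most $1/(n+1)$. Since $\theta_0\le1/K$ and each row of $q_j$ has sum at most $k$, this gives
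$$\mathbf E\,\Psi_{\theta_0}(W_0)\le S,\qquad \mathbf E\,F_1(W_j,q_j)\le kS.\tag{3}$$

*Estimation.* Let $e_j=\sup_{q\in\mathcal Q}|\hat F_j(q)-F_{\theta_j}(W_{j-1},q)|$. Condition on the past before step (a), so that $\hat F_j$ is unbiased. We apply symmetrization and the contraction principle for the 1-Lipschitz map $u\mapsto\min\{u,\theta_j\}$, each at the cost of a factor two [Ledoux and Talagrand, 1991]. The resulting supremum is attained at a menu, so
$$\mathbf E\,e_j\le4K\,\mathbf E\max_{A\in\mathcal M}|Y_A|,\qquad Y_A=\sum_{x,s}\sigma_{x,s}\mathbf 1[(x,a_{x,s})\in W_{j-1},\ a_{x,s}\in A(x)],$$
where the $\sigma_{x,s}$ are independent random signs.

The expectations of the indicators sum to at most $w/K$. Since $\cosh\eta-1\le\eta^2$ for $|\eta|\le1$, we have $\mathbf Ee^{\eta Y_A}\le e^{\eta^2w/K}$. Hence $\mathbf E\max_A|Y_A|\le\ln(2M)/\eta+\eta w/K$ for $0<\eta\le1$. Taking $\eta=1/(8J)$ yields
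$$\mathbf E\,e_j\le\frac w{2J}+32JK\ln(2M).\tag{4}$$

*Doubling.* By the choice of $q_j$ and the inclusion $W_j\subseteq W_{j-1}$,
$$F_{\theta_j}(W_{j-1},q_j)\ge\Psi_{\theta_j}(W_j)-2e_j.$$
Let $q$ attain $\Psi_{\theta_j}(W_j)$. Since $(q+q_j)/2\in\mathcal Q$ and $\theta_j=2\theta_{j-1}$,
$$\begin{aligned}
2\Psi_{\theta_{j-1}}(W_{j-1})&\ge\sum_{(x,a)\in W_{j-1}}n_x\min\{q(x,a)+q_j(x,a),\theta_j\}\\
&\ge F_{\theta_j}(W_j,q)+F_{\theta_j}(W_{j-1}\setminus W_j,q_j)\\
&\ge2\Psi_{\theta_j}(W_j)-2e_j-F_1(W_j,q_j).
\end{aligned}$$
Sum over $j$ and use (3) and (4) to obtain
$$\mathbf E\,\Psi_1(W_J)\le w/2+2JkS+32J^2K\ln(2M).$$
Initially $w\le k\sum_xn_x$. After $G$ sweeps the expectation is therefore at most $k+4JkS+64J^2K\ln(2M)\le B$. □

We now implement reads with bandit feedback. Put $\Lambda=\lceil10\ln T\rceil$ and $G=\lceil\log_2T\rceil$. The player maintains an *incumbent* policy $\pi$, which need not belong to $\Pi$.

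A *duel of level $l$* at $(x,a)$ alternates between $\pi(x)$ and $a$ on visits to $x$, for at most $\tau=\Lambda4^l$ pairs of visits. Let $\bar Y_s$ be the average, over the first $s$ pairs, of the loss of $\pi(x)$ minus the loss of $a$. If $\bar Y_s<-\sqrt{\Lambda/s}$, the duel stops and returns $0$. If this never happens, it returns $(\bar Y_\tau)_+$.

> **Algorithm 2.** Start with an arbitrary incumbent $\pi^1$. Run phases $i=1,2,\dots$ until round $T$.
>
> 1. For each level $l=1,\dots,i$, put $n=B2^{i-l}$ and $\tau=\Lambda4^l$.
>    - (a) Play $\pi^i$ for $\Lambda n$ rounds. If $x$ occurs $c_x$ times, set $n_x=\lfloor c_x/\Lambda\rfloor$.
>    - (b) Run Search with these capacities. Read an entry $h_l(x,a)$ by a duel of level $l$, and reuse the result if the entry is requested again in this run. Each stage lasts $20\tau n$ rounds. Visits to $x$ serve its pending duels in turn. When none is pending, play $\pi^i(x)$.
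> 2. In each context $x$, give $\pi^i(x)$ the score $0$, and give each arm $a$ read at level $l$ the score $h_l(x,a)-2^{-l}$. Let $\pi^{i+1}(x)$ be an arm with the highest score, preferring the incumbent in ties.
>
> If a stage ends with an unfinished duel, keep and play the incumbent in all remaining rounds.

### 2.4 Regret upper bound

**Theorem 2.** *If $\Pi$ is covered by $M$ menus of width $k$, the regret of Algorithm 2 is at most*
$$C(\ln 2K)^{3/2}(\ln T)^2\sqrt{T\,(kS+K\ln(2M))}.$$

*Proof.* Put $H=G(2J+1)\Lambda B$. Phase $i$ has a deterministic length between $20H4^i$ and $42H4^i$. We show that the regret is $O(\sqrt{HT}\ln T)$. This is trivial if $T<20H$, so assume otherwise. Then $S,K\le T$, and the last phase $i^*$ satisfies $4^{i^*}\le T/(5H)$. For the analysis, let that phase run to its end.

*A good event.* At the start of each level, draw in advance the losses for a duel at every cell. This does not change the law of the process. It defines a full table $h_l$, independent of the randomness of Search. Write $\gamma(x,a)=\mu(x,\pi^i(x))-\mu(x,a)$.

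Let $\mathcal G$ be the event that the following statements hold at every level.

- Every duel satisfies $|\bar Y_s-\gamma(x,a)|\le\sqrt{\Lambda/s}$ for all $s\le\tau$.
- In step (a) and in each stage, the number of visits to each context lies in $[\nu/2-\Lambda/2,\ 2\nu+\Lambda/2]$, where $\nu$ is its expectation.

By the Hoeffding and Chernoff bounds, each individual condition fails with probability at most $2e^{-\Lambda/2}$. There are at most $3T^4$ conditions, so $\Pr[\mathcal G^c]\le6/T$.

We always have $\sum_xn_x\le n$. On $\mathcal G$, we also have
$$n_x/4\le ng(x)\le2n_x+3.\tag{5}$$
A context with $n_x\ge1$ thus occurs at least $5\tau n_x/2-\Lambda/2\ge2\tau n_x$ times per stage, and all duels finish. A duel stops by the threshold rule only if $\gamma<0$. Therefore
$$|h_l(x,a)-\gamma(x,a)_+|\le2^{-l}\quad\text{for every cell}.\tag{6}$$

*Cost of the duels.* On $\mathcal G$, a duel with $\gamma<0$ continues after $s\ge1$ pairs only if $|\gamma|\le2\sqrt{\Lambda/s}$. Its total mean loss in excess of the incumbent is thus at most $1+2\sqrt{\Lambda\tau}\le3\Lambda2^l$. A stage has at most $B2^{i-l}$ duels. All duels of phase $i$ together cost at most $3iH2^i$.

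*Quality of the incumbent.* Let $\pi^*$ minimize $\mathcal L$ over $\Pi$, and let $i<i^*$. Let $w_l$ be the final value of $\Psi_1$ when Search runs on the full table $h_l$, with $w_l=0$ if the level is never started. Since $n\le T$, Lemma 3 gives $\mathbf Ew_l\le B$.

Call $x$ *missed at level $l$* if $(x,\pi^*(x))$ remains a violator. Since $\pi^*$ lies in a menu, the capacities of the missed contexts sum to at most $w_l$. On $\mathcal G$, (5) bounds their total probability by $(2w_l+3S)/(B2^{i-l})$.

By (6), the highest score in context $x$ is at most $\gamma(x,\pi^{i+1}(x))$. If $x$ is not missed at level $l$, some score is at least $\gamma(x,\pi^*(x))-2^{1-l}$. Considering the first level at which $x$ is missed, we obtain
$$\mu(x,\pi^{i+1}(x))-\mu(x,\pi^*(x))\le2^{1-i}+\sum_{l=1}^i2^{2-l}\,\mathbf 1[x\text{ is missed at level }l].$$
As $3S\le B$, it follows that
$$\mathbf E\big[\mathbf 1_{\mathcal G}\,(\mathcal L(\pi^{i+1})-\mathcal L(\pi^*))\big]\le(2+12i)2^{-i}.$$

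*Total regret.* Each context is independent of the current incumbent. The regret is therefore the expected cost of the duels plus the expected excess loss of the incumbents. The event $\mathcal G^c$ contributes at most $12$. The total is at most
$$12+\sum_{i\le i^*}\big(3iH2^i+42H4^i\cdot28i2^{-i}\big)=O(i^*H2^{i^*})=O(\sqrt{HT}\ln T).\qquad\square$$

*Proof of the upper bounds in Theorem 1.* Lemma 1 with $k=1$ gives $\ln|\Pi|\le\delta_1\lambda$. EXP4 can be run as a committed player and has regret $O(\sqrt{KT\ln|\Pi|})$ [Auer et al., 2002]. This proves the upper bound in (2), and also that in (1) when $D$ is attained at $k=1$. For $k\ge2$, combine Lemma 2 with Theorem 2 and use $k\le2(k-1)$. □

Let $\Pi^{(r)}$ be the class of all policies that use at most $r\le K$ arms.

**Corollary 1.** *Regret $\tilde O(\sqrt{r(S+K)T})$ against $\Pi^{(r)}$ is achievable in time polynomial in $S,K,T$. If there are at most $r$ distinct vectors $\mu(x,\cdot)$, the same bound holds against all policies.*

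*Proof.* Use the $\binom Kr$ menus that offer the same $r$ arms in every context. Then $\mathcal Q$ is identified with $\{q\in[0,1]^K:\sum_aq(a)=r\}$, so maximizing $\hat F_j$ is a linear program of polynomial size. Under the second assumption, $\Pi^{(r)}$ contains an optimal policy. □

**Corollary 2.** *Suppose instead that the i.i.d. contexts lie in $[0,1]^p$, and that each $\mu(\cdot,a)$ is 1-Lipschitz in the supremum norm. For known $r\le\min\{K,T\}$, one can achieve regret*
$$\tilde O\big(r^{1/(p+2)}T^{(p+1)/(p+2)}+\sqrt{rKT}\big)$$
*against all measurable policies that use at most $r$ arms.*

*Proof.* Apply Corollary 1 to a grid of $n^p$ cubes, where $n=\lfloor(T/r)^{1/(p+2)}\rfloor$. For any set of arms, choosing the best one at the center of each cube loses at most $1/n$ per round. □

In this bound, the total number of arms enters polynomially only through a term of order $\sqrt T$.

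### 2.5 Regret lower bound

In this section, contexts are uniform and losses are Bernoulli. A *good* cell has mean loss $1/2-\varepsilon$, where $\varepsilon\le1/4$, and all other cells have mean loss $1/2$. Since we draw the instance from a prior, it suffices to consider deterministic players.

Let $T_x$ count the visits to $x$, and let $T_{x,a}$ count the pulls of $(x,a)$. Let $P^1$ and $P^0$ be the laws of the transcript when $(x,a)$ is good and when it is not, with the same prior on all other cells. Conditionally on the context sequence,
$$\mathrm{KL}(P^0\|P^1)\le3\varepsilon^2\,\mathbf E^0T_{x,a},\qquad \mathbf E^1T_{x,a}\le\Big(\frac54+15\varepsilon^2T_x\Big)\mathbf E^0T_{x,a}.\tag{7}$$
The first inequality follows from the chain rule and convexity. For the second, use the pointwise bound $P^1\le\frac54P^0+5(\sqrt{P^1}-\sqrt{P^0})^2$, together with $T_{x,a}\le T_x$ and $\sum(\sqrt{P^1}-\sqrt{P^0})^2\le\mathrm{KL}(P^0\|P^1)$.

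We first record a standard consequence.

**Lemma 4.** *Suppose that the restriction of $\Pi$ to some $s$ contexts contains all maps into some set of $r\ge2$ arms. Then $R^{\rm I}_T(\Pi)\ge\sqrt{rsT}/120$ for $T\ge rs$.*

*Proof.* Use only these contexts. In each, independently make a uniformly random one of the $r$ arms good. Put $\varepsilon=\sqrt{rs/T}/40$. By (7) and $\mathbf E\sum_xT_x^2\le2T^2/s$, the expected number of good pulls is at most
$$\frac1r\,\mathbf E\sum_xT_x\Big(\frac54+15\varepsilon^2T_x\Big)\le0.65\,T.$$
The regret is at least $0.35\,\varepsilon T$. □

With $r$ contexts and $K$ arms, or with $S$ contexts and $r$ arms, these instances have at most $r$ distinct mean vectors. Both claims of Corollary 1 are therefore optimal up to logarithms when $2\le r\le\min\{S,K\}$ and $T\ge r\max\{S,K\}$.

The next theorem forces the same regret as $S$ unrelated $\kappa$-armed problems, using a class whose dimensions can be much smaller than $S$.

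**Theorem 3.** *There is a universal $C_1\ge1$ with the following property. If $2\le\kappa\le K$ and $\kappa S\ge C_1$, then some class satisfies*
$$d_\kappa(\Pi)\le1,\qquad d_1(\Pi)\le C_1\lambda\,(1+\kappa S/K),\qquad R_T^{\rm I}(\Pi)\ge\frac{\sqrt{\kappa ST}}{4000}\ \text{ for all }T\ge\kappa S.$$

*Proof.* Form $m=\lfloor K/\kappa\rfloor$ disjoint groups of $\kappa$ arms. Leftover arms are never good. A *word* $y\in\{0,1\}^{S\times\kappa}$ specifies the good cells of a group. Let $\nu$ be the law of a word with independent Bernoulli entries of mean $\alpha=1/(8\kappa)$. Put
$$V=S\ln(8\kappa)/m,\qquad b=e^{400(V+1)},\qquad \eta=1/(400b).$$

*The class.* Halfspaces in $\mathbb R^{S\kappa}$ have VC dimension $S\kappa+1$. By the VC law of large numbers [Vershynin, 2018, Section 8.3], there is a multiset $\mathcal C$ of $O(S\kappa/\eta^2)$ words whose uniform distribution agrees with $\nu$ to within $\eta$ on every halfspace.

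For each group and each $y\in\mathcal C$, include one policy. It stays in the group, and in each context it selects a cell marked by $y$ whenever there is one.

In a pseudo-cube of dimension at least two, neighbors share a coordinate and hence belong to the same group. This gives $d_\kappa\le1$. By induction on $d$, a $d$-dimensional 1-pseudo-cube has at least $2^d$ members. Thus $d_1\le\max\{1,\log_2|\mathcal C|\}=O(V+\lambda)$, as required.

*The reference model.* Put $\varepsilon=\sqrt{\kappa S/T}/40$. First let the $m$ groups have independent words with law $\nu$. Let $\phi$ be the fraction of pulls that are good. For each cell, $\mathbf E^0T_{x,a}\le\mathbf ET_{x,a}/(1-\alpha)$, and $\alpha/(1-\alpha)\le2/(15\kappa)$. By (7),
$$\mathbf E\phi\le\frac{2}{15\kappa T}\,\mathbf E\sum_xT_x\Big(\frac54+15\varepsilon^2T_x\Big)\le\frac1{12}+\frac1{400}<0.086.\tag{8}$$

By Lemma 5 in Appendix A, the mutual information between a cell's status and the transcript is at most $4\alpha\ln(1/\alpha)\,\mathrm{KL}(P^0\|P^1)$. By (7), these quantities sum to at most $S\ln(8\kappa)$. The likelihood factorizes over cells, so the posterior is a product measure. Consequently, the information $\mathcal I_u$ about the word of group $u$ is the sum over its cells, and
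$$\frac1m\sum_u\mathcal I_u\le V.$$

*The planted model.* Choose $u$ uniformly and draw its word from $\mathcal C$ instead. Fix $u$ and a transcript. Let $\rho(y)$ be the posterior density of this word with respect to $\nu$ in the reference model.

The function $\ln\rho$ is affine, so the superlevel sets of $\rho$ are halfspaces. The ratio of the planted probability of the transcript to its reference probability is therefore
$$\mathbf E_{\mathcal C}\,\rho\ \ge\ \mathbf E_\nu\min\{\rho,b\}-b\eta\ \ge\ 1-\frac{\mathbf E_\nu[\rho\ln\rho]+1}{\ln b}-b\eta .$$
The last step uses $\mathbf E_\nu\rho=1$ and $\rho\ln\rho\ge-1$. The reference expectation of $\mathbf E_\nu[\rho\ln\rho]$ is $\mathcal I_u$. Averaging over $u$, the two transcript laws are at total variation distance at most $(V+1)/\ln b+b\eta=0.005$.

*The regret.* Let $\hat\phi$ be $\sum_t(1/2-\ell_t(I_t))/(\varepsilon T)$, clipped to $[0,1]$. It is a function of the transcript. In both models, the martingale variance bound gives
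$$\mathbf E|\hat\phi-\phi|\le\frac1{2\varepsilon\sqrt T}=\frac{20}{\sqrt{\kappa S}}\le0.005$$
when $C_1$ is large enough. With (8), this shows $\mathbf E\phi\le0.101$ in the planted model.

The event that a given row of $y$ is nonzero is a halfspace. The policy of the planted word thus selects a good cell with probability at least $1-(1-\alpha)^\kappa-\eta>0.114$. The regret is at least $0.01\,\varepsilon T$. □

A class on fewer than $S$ contexts extends to $[S]$ by making the extra contexts copies of the first. This preserves every $d_k$ and does not decrease the regret.

*Proof of the lower bound in (1).* We have $K\le D\le K\delta_1\le KS$. If $D<8C_1^2K\lambda$, apply Lemma 4 to the $K$ constant policies, whose list dimensions are at most one.

Otherwise, let $k$ be the largest index in $[K-1]$ with $K\delta_k\ge D/2$, and put $\kappa=k+1$. Then $\kappa S\ge D/2$. This is clear if $\kappa=K$, and otherwise follows from $D\le kS+K\delta_{k+1}<kS+D/2$.

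Apply Theorem 3 with $S'=\lfloor D/(4C_1\kappa\lambda)\rfloor$ contexts. We have $1\le S'\le S$ and $T\ge\kappa S'\ge D/(8C_1\lambda)\ge C_1$. For $j\le k$,
$$d_j\le d_1\le C_1\lambda+\frac D{4K}\le\frac D{2K}\le\delta_j.$$
For $j>k$ we have $d_j\le1\le\delta_j$. The class is thus admissible, and its regret is $\Omega(\sqrt{DT/\lambda})$. □

## 3 Committed players

### 3.1 Construction of the problem instance

Form $m=\lfloor K/2\rfloor$ disjoint pairs of arms, written $(u,b)$ with $u\in[m]$ and $b=\pm1$. Let $\Pi_{\rm pair}$ consist of all policies that stay within one pair. As in the proof of Theorem 3, $d_2(\Pi_{\rm pair})\le1$.

An informed player can examine a pair accurately in a few contexts, while examining other pairs elsewhere. A committed player must spread its observations of a pair over all contexts. We construct an instance in which such observations reveal almost nothing about the value of the pair.

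Let $T\ge KS$, and put
$$L=\lceil\log_2S\rceil+5,\qquad n_0=\lceil16T/m\rceil,\qquad n_1=L\lceil6n_0/S\rceil,\qquad \beta=\sqrt{L/(4n_1)}.$$
Then $\beta\le1/2$ and $\beta=\Theta(\sqrt{KS/T})$.

Let $Z+L$ have the law $\mathrm{Bin}(2L,1/2)$. Let $\nu_0$ and $\nu_1$ be the laws of $Z$ conditioned on being even and odd. Both are symmetric. The difference $\mathbf E_{\nu_0}f-\mathbf E_{\nu_1}f=2\mathbf E[(-1)^Zf(Z)]$ is a multiple of a finite difference of order $2L$. Hence their moments of order less than $2L$ agree.

Their absolute means differ. Write $Z=Z'+Z''$ as a sum of independent centered binomials with $2L-2$ and $2$ trials. For every integer $z$, we have $\mathbf E[(-1)^{Z''}|z+Z''|]=-\frac12\mathbf 1[z=0]$. Therefore
$$\mathbf E_{\nu_1}|Z|-\mathbf E_{\nu_0}|Z|=\Pr[Z'=0]\ge\frac1{2\sqrt L}.\tag{9}$$

Choose a pair $U$ uniformly. Draw independent variables $Z_{u,x}$, from $\nu_1$ if $u=U$ and from $\nu_0$ otherwise. Contexts are uniform. At context $x$, each pair $u$ receives a fresh sign $Y_u$ with mean $\vartheta_{u,x}=\beta Z_{u,x}/L$, and arm $(u,b)$ has loss $(1-bY_u)/2$. A leftover arm has loss $1/2$.

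### 3.2 Regret lower bound

**Theorem 4.** *If $\Pi_{\rm pair}\subseteq\Pi\subseteq\Pi^{(2)}$ and $T\ge KS$, then $R_T^{\rm C}(\Pi)\ge c\lambda^{-2}\sqrt{KST}$.*

*Proof.* If $m<64$, apply Lemma 4 with $r=2$ and $s=S$. If $S<128L^3\ln(16K)=O(\lambda^4)$, apply it with $r=2m$ and $s=1$. In the remaining case, use the instance above. Say that a policy *touches* a pair if it uses one of its arms.

*Avoiding $U$ is costly.* Put $v(u,b)=\frac1{2S}\sum_x(b\vartheta_{u,x})_+$, and let $v=0$ for a leftover arm. The gain $1/2-\mathcal L(\pi)$ of any policy is at most the sum of $v$ over its arms. The best policy within $U$ has gain exactly $v(U,1)+v(U,-1)$.

By (9) and symmetry, the mean of $v(u,b)$ is larger for $u=U$ than for other pairs, by some $\gamma\ge\beta/(8L^{3/2})$. By Hoeffding's inequality, all these values lie within $\gamma/4$ of their means with probability at least
$$1-2Ke^{-S/(128L^3)}\ge7/8.$$
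On this event, every policy in $\Pi$ that does not touch $U$ has excess loss at least $\gamma$.

*The player rarely touches $U$.* For each $(u,x)$, draw in advance the sequence of signs to be observed on successive pulls. Let $E$ be the event that the chosen policy touches $U$ in at most $n_0$ rounds, and that at most $n_1$ signs are read from each sequence $(U,x)$.

Consider first a reference model in which every pair uses $\nu_0$. There $U$ is independent of the play. Each round touches at most two pairs, so $U$ is touched more than $n_0$ times with probability at most $1/8$.

Because the player commits, the contexts in the first $n_0$ rounds that touch $U$ are i.i.d. uniform. (If there are fewer such rounds, pad with independent draws.) Some context occurs at least $n_1$ times among them with probability at most
$$S\big(en_0/(Sn_1)\big)^{n_1}\le S2^{-L}\le1/32.$$
Thus $E$ has reference probability at least $27/32$.

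The event $E$ depends on each sequence $(U,x)$ only through its first $n_1$ signs. Their density with respect to uniform signs is
$$\sum_{A\subseteq[n_1]}\mathbf E[\vartheta^{|A|}]\prod_{s\in A}y_s.$$
By moment matching, Cauchy–Schwarz and Parseval's identity, the total variation distance between their laws in the two models is at most
$$\Big(\sum_{r\ge2L}\binom{n_1}r\beta^{2r}\Big)^{1/2}\le\Big(\sum_{r\ge2L}(e/8)^r\Big)^{1/2}\le2^{1-L}.$$
The sum over contexts is at most $1/16$. Hence $\Pr[E]\ge3/4$ in the actual instance.

With probability at least $5/8$, the player thus has excess loss at least $\gamma$ in at least $T-n_0\ge T/2$ rounds. Its regret equals $\mathbf E\sum_t(\mathcal L(\pi_t)-\min_\Pi\mathcal L)$, and all terms are nonnegative. The regret is at least $5\gamma T/16=\Omega(L^{-3/2}\sqrt{KST})$. □

Applying Theorem 4 to $\Pi_{\rm pair}$ on $\delta_1$ contexts proves the lower bound in (2), and completes the proof of Theorem 1. Corollary 1, Lemma 4, Theorem 4 and EXP4 also give the following.

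**Corollary 3.** *For $T\ge SK$,*
$$R_T^{\rm I}(\Pi^{(2)})=\tilde\Theta\big(\sqrt{(S+K)T}\big),\qquad R_T^{\rm C}(\Pi^{(2)})=\tilde\Theta\big(\sqrt{SKT}\big).$$

For $S\le K$, no class has a larger ratio, up to logarithms. Indeed, let $K'\ge2$ be the largest number of arms recommended in one context. After relabeling the arms in each context, EXP4 has regret $O(\sqrt{K'ST\ln K})$, while Lemma 4 gives $R_T^{\rm I}=\Omega(\sqrt{K'T})$.

## 4 Conclusion

For i.i.d. data on finitely many contexts, we determined the worst-case regret under arbitrary bounds on the list dimensions, up to logarithmic factors. Seeing the advice first lets the player replace the first list dimension by a higher one. This can reduce the regret by a polynomial factor that algorithms sampling among the experts cannot recover.

Theorem 1 describes the hardest class with given dimensions, and does not determine the regret of every individual class. It is also open whether the improvement survives against oblivious adversarial losses. Finally, our algorithm is efficient for $\Pi^{(r)}$ and for explicitly listed menus, but the general cover in Lemma 2 can be very large.

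## A Omitted proofs and an auxiliary lemma

### A.1 Proof of Lemma 1

We include the polynomial argument for completeness. Repeated contexts create no new patterns, so assume that the $n\le S$ contexts are distinct. Every real function on $[K]^n$ is a polynomial of degree less than $K$ in each variable. Call a variable *heavy* in a monomial if its exponent is at least $k$.

Fix a set $I$ of $d+1$ coordinates. The restriction $\Pi|_I$ contains no $k$-pseudo-cube. By successive deletion, we can order its members so that each $v$ has a coordinate $i$ with the following property: at most $k-1$ later members differ from $v$ only at $i$.

Multiply the indicator of agreement with $v$ on $I\setminus\{i\}$ by the factors $y_i-v'_i$ for these later members $v'$. The resulting polynomial is nonzero at $v$, vanishes at all later members, and has degree less than $k$ in $y_i$. By triangularity, such polynomials span all functions on $\Pi|_I$.

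A monomial with more than $d$ heavy variables therefore agrees on the patterns of $\Pi$ with a combination of monomials having fewer heavy variables. Repeating this step, the monomials with at most $d$ heavy variables span all functions on the patterns. There are at most $k^n(nK+1)^d$ such monomials. □

### A.2 Proof of Lemma 2

The argument combines halving with greedy covering, as is usual in sample compression. Put $n=\lceil d\ln(SK+1)\rceil$. By Lemma 1, every sequence of $n$ contexts has at most $(ek)^n$ patterns.

A *basic menu* is specified by an index $t\in[n]$, contexts $(x_s)_{s\ne t}$, and arms $(y_s)_{s<t}$. To evaluate it at $x$, set $x_t=x$ and consider the patterns on $x_1,\dots,x_n$ that begin with $(y_s)_{s<t}$. The menu offers the arms that occur in position $t$ in at least a fraction $1/(e^2k)$ of these patterns. It offers nothing if there is no such pattern. There are at most $n(SK)^n$ basic menus, each of width at most $8k$.

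Fix $\pi\in\Pi$ and a sequence of contexts, and take $y_s=\pi(x_s)$. Whenever the menu at position $t$ omits $y_t$, the number of consistent patterns falls by a factor of at least $e^2k$. At least $n/(2+\ln k)$ positions are therefore covered.

Now draw the contexts independently and uniformly from any nonempty subset of $[S]$. The specification of the menu at position $t$ is independent of $x_t$. By averaging, some basic menu contains $\pi(x)$ on at least a fraction $1/(2+\ln k)$ of that subset.

Apply this repeatedly to the uncovered contexts. A union of $r=\lceil(2+\ln k)\ln(S+1)\rceil$ basic menus covers $\pi$. Let $\mathcal M$ consist of all such unions. Their width is at most $8kr$, and $\ln|\mathcal M|\le rn\lambda$. Since $r=O(\lambda^2)$ and $n=O(d\lambda)$, the lemma follows. □

### A.3 Information about a rare bit

**Lemma 5.** *Let a bit equal $1$ with probability $\alpha\le1/e$. Suppose that, given the bit, an observation has law $P^0$ or $P^1$, with a common finite support. Their mutual information is at most $4\alpha\ln(1/\alpha)\,\mathrm{KL}(P^0\|P^1)$.*

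*Proof.* Put $u=P^1/P^0$. The information is $\mathbf E^0f(u)$ and the divergence is $\mathbf E^0\psi(u)$, where
$$f(u)=\alpha u\ln u-(1-\alpha+\alpha u)\ln(1-\alpha+\alpha u),\qquad \psi(u)=u-1-\ln u.$$
Differentiation shows that $\psi(u)\ge(u-1)^2/(2\max\{1,u\})$.

For $u\le2$, the inequality $v\ln v\ge v-1$ gives
$$f(u)\le\alpha(u\ln u-u+1)\le\alpha(u-1)^2\le4\alpha\psi(u).$$
For $u\ge2$, use $f(1)=0$ and $f'\le\alpha\ln(1/\alpha)$ to obtain
$$f(u)\le\alpha\ln(1/\alpha)(u-1)\le4\alpha\ln(1/\alpha)\psi(u).\qquad\square$$
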